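# Near-Optimal Parsimonious Labeling for Every Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

In parsimonious labeling, each variable pays an arbitrary unary cost and each clique pays a *diversity* $\delta$ of the set of labels it uses. We determine the approximability of this problem for every diversity, up to subpolynomial factors. The answer is a simple geometric quantity $\rho$, which we call the *packing ratio* of $\delta$. For $k$ labels and cliques of size at most $M$, we give a polynomial-time algorithm with multiplicative bound
$$\rho\cdot\log k\cdot\exp\big(O(\sqrt{\log M\log\log M})\big),$$
and we prove that it is Unique-Games-hard to beat $\rho$. The algorithm draws a random hierarchy of labels, solves a linear program, and rounds it from the top of the hierarchy down. Its last factor is optimal up to the constant in the exponent: there are tree diversities with $\rho=1$ that are Unique-Games-hard to approximate within $\exp(\Omega(\sqrt{\log M\log\log M}))$. A related construction shows, without Unique Games, that metric labeling with label costs is hard to approximate within $2^{\log^{1-\varepsilon}|I|}$ on instances of size $|I|$.

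## 1. Introduction

Many problems in low-level vision ask for a labeling of pixels that fits the data and is simple on prescribed groups of pixels, such as superpixels. Dokania and Kumar [7] formalized this as *parsimonious labeling*. A group, or clique, is charged a diversity of its labels, where a diversity extends a metric from pairs to sets. The model contains metric labeling and the basic $P^n$ Potts model.

With $m=\min(k,M)$, their algorithm has the multiplicative bound $O(mk\log k)$ for general diversities and $O(m\log k)$ for diameter diversities. They closed by asking for better bounds for specific diversities. A worst-case bound cannot answer this question, since it does not tell a modeler which potentials can be optimized well.

We answer it for all diversities at once. Let $\operatorname{sep}(\Gamma)$ be the smallest distance between two labels of $\Gamma$, and put
$$\rho=\max_{2\le|\Gamma|\le M}\frac{(|\Gamma|-1)\operatorname{sep}(\Gamma)}{\delta(\Gamma)},\qquad \lambda(M)=\sqrt{\log M\cdot\log\log 4M}.$$
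Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best multiplicative bound $B^*$ achievable in polynomial time satisfies
$$\rho\ \le\ B^*\ \le\ \rho\cdot\log k\cdot e^{O(\lambda(M))}. \tag{1}$$
Thus a diversity is hard when it gives a bulk discount on many well-separated labels, and up to subpolynomial factors this is the only source of hardness. The algorithm reads only the distances between pairs of labels, so no algorithm tailored to a particular diversity can do much better.

One might expect the last factor of (1) to be polylogarithmic. Take the diversity that measures the length of a Steiner tree. With pairwise cliques the problem is metric labeling, and with a single clique and hard unary constraints it is the group Steiner tree problem. Both have polylogarithmic approximations. We prove that their combination does not. Even on hierarchically separated trees, its approximation threshold is $e^{\Theta(\lambda(M))}$. The reason is that pairwise cliques can force each level of the hierarchy to be decided without regard to the levels below it, and each such decision wastes a logarithmic factor.

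## 2. Related Work

Metric labeling has an $O(\log k)$ approximation [16, 10], which graph cuts also attain [18]. This is optimal under the Unique Games Conjecture [14, 20], so the factor $\log k$ in (1) is needed in general.

For the $P^n$ Potts model [17] with zero cost on constant labelings, Chekuri and Ene [4] gave an $M$-approximation. Ene and Vondrák [8] related its hardness to Sperner colorings, and Mirzakhani and Vondrák [21] proved the coloring inequality that gives the lower bound $k-1$. Our lower bound $\rho$ applies their inequality to a well-separated set of labels. The passage from integrality gaps to hardness follows [20, 9], and we include a proof for our setting.

Delong et al. [6, 5] studied label costs and hierarchical costs. With a uniform metric, label costs admit a logarithmic approximation [4]. We show that this fails badly for ultrametrics. Group Steiner tree has a polylogarithmic approximation [11], and Halperin and Krauthgamer [12] proved polylogarithmic hardness by composing instances along a tree. Our product construction shares that recursive shape. The pairwise cliques are what make the losses of the levels multiply.

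Our rounding is the top-down scheme of Kleinberg and Tardos [16], implemented with exponential clocks [3]. Our relaxation sums the hypergraph partition relaxation of [4] over the levels. The new part is the analysis for large cliques. The loss at one level of our hard instance is inspired by the logarithmic overhead of one-shot channel simulation [1, 19].

## 3. Preliminaries

**The labeling problem.** We are given variables $\mathcal V$, a set $\mathcal L$ of $k\ge2$ labels, and a family $\mathcal C$ of subsets of $\mathcal V$ called cliques. Cliques have size at most $M$, where $M\ge2$, and may overlap or be nested. The energy of $\mathbf x\in\mathcal L^{\mathcal V}$ is
$$E(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i)+\sum_{c\in\mathcal C}w_c\,\delta(\Gamma(\mathbf x_c)),$$
where $w_c\ge0$ and $\Gamma(\mathbf x_c)$ is the set of labels used on $c$. We write $m=\min(k,M)$, and $\log$ has base two.

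**Diversities.** A diversity [2] is a monotone function $\delta\ge0$ on subsets of $\mathcal L$ that vanishes exactly on the sets of size at most one and satisfies
$$\delta(\Gamma_1\cup\Gamma_3)\le\delta(\Gamma_1\cup\Gamma_2)+\delta(\Gamma_2\cup\Gamma_3)\quad\text{whenever }\Gamma_2\ne\emptyset .$$
It induces the metric $d(a,b)=\delta(\{a,b\})$. We write $\operatorname{mst}(\Gamma)$ for the length of a minimum spanning tree of $\Gamma$ under $d$.

**Multiplicative bound.** A randomized algorithm has multiplicative bound $B$ if its output $\hat{\mathbf x}$ satisfies, for every labeling $\mathbf x^*$,
$$\mathbb E\,E(\hat{\mathbf x})\le\sum_i\theta_i(x_i^*)+B\sum_c w_c\,\delta(\Gamma(\mathbf x^*_c)).$$
For nonnegative unary potentials and $B\ge1$, this implies a $B$-approximation. Our lower bounds hold even for that weaker notion.

**Tree embeddings.** For any metric $d$ on $k$ points, one can sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb E\,d'(a,b)\le O(\log k)\,d(a,b)$ for all $a,b$ [10].

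**Unique Games.** A unique game is a left-regular bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $[n]$ on each edge. An assignment $\kappa:U\cup W\to[n]$ satisfies the edge $uw$ if $\pi_{uw}(\kappa(w))=\kappa(u)$. The Unique Games Conjecture [15] says that for each $\eta>0$ there is an $n$ for which it is NP-hard to distinguish games with a $1-\eta$ fraction of satisfiable edges from games with at most an $\eta$ fraction. We call a problem *UG-hard* if this gap problem reduces to it, for some $\eta>0$ and every $n$. A proof of the conjecture has been announced [23]. Given that result, UG-hard can be read as NP-hard throughout.

## 4. The Packing Ratio

**Definition 1.** The *packing ratio* of $\delta$ for cliques of size $M$ is
$$\rho=\max_{\Gamma\subseteq\mathcal L,\ 2\le|\Gamma|\le M}\frac{(|\Gamma|-1)\operatorname{sep}(\Gamma)}{\delta(\Gamma)},\qquad\operatorname{sep}(\Gamma)=\min_{a\ne b\in\Gamma}d(a,b).$$

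We always have $1\le\rho\le m-1$. Elementary packing arguments give the following values.

| Diversity | Packing ratio |
|---|---|
| $P^n$ Potts | $m-1$ |
| Number of labels minus one, truncated at $\tau\ge1$ | $\max(1,(m-1)/\tau)$ |
| Diameter under the linear metric truncated at $1\le\tau<k$ | $\Theta(\min(M,k/\tau))$ |
| Sum of the sides of the bounding box, on a cubic grid of fixed dimension $D$ | $\Theta(m^{1-1/D})$ |
| Steiner tree length, in any metric | at most $2$ |

For example, the inpainting experiments of [7] use the third row with $k=256$ and $\tau=40$. There $\rho\le255/40<7$, however large the superpixels are.

The packing ratio measures how far $\delta$ can fall below the spanning tree length.

**Proposition 1.** *If $1\le|\Gamma|\le M$, then $\delta(\Gamma)\le\operatorname{mst}(\Gamma)\le(1+\ln M)\,\rho\,\delta(\Gamma)$.*

*Proof:* See Appendix A.2.

**The hierarchical label-count model.** Let $\mathcal P_0,\dots,\mathcal P_T$ be successively finer partitions of $\mathcal L$, starting with $\{\mathcal L\}$ and ending with the singletons. We regard the parts of $\mathcal P_t$ as the level-$t$ nodes of a tree. Let $N_t(\Gamma)$ be the number of level-$t$ nodes that meet $\Gamma$. For a scale $\Delta>0$ and a ratio $R\ge2$, define $\Phi(\emptyset)=0$ and otherwise
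$$\Phi(\Gamma)=\Delta\sum_{t=1}^T R^{-t}\,\big(N_t(\Gamma)-1\big).$$
Each term is monotone and satisfies the triangle inequality, so $\Phi$ is a diversity. Its induced metric is an ultrametric. It is within a factor of two of the Steiner diversity of the tree in which the edge above a level-$t$ node has length $\Delta R^{-t}$.

Every spanning tree of $\Gamma$ has at least $N_t(\Gamma)-1$ edges between different level-$t$ nodes. A spanning tree built from the bottom up has exactly that many, for all $t$ at once. Hence
$$\Phi(\Gamma)\text{ is the minimum spanning tree length of }\Gamma\text{ in the metric induced by }\Phi. \tag{2}$$
In particular, $\Phi$ has packing ratio one. This model takes the place of the hierarchical $P^n$ Potts model of [7], which sees only the highest level at which a clique is split.

## 5. The Hierarchical Rounding Algorithm

We first treat the hierarchical label-count model, and then reduce every diversity to it.

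### 5.1 The Algorithm for the Hierarchical Label-Count Model

The relaxation gives each variable $i$ a probability distribution $p_i$ on $\mathcal L$. For a node $v$, let $p_i(v)=\sum_{l\in v}p_i(l)$. For a clique $c$, put
$$D_t(c)=\sum_{v\in\mathcal P_t}\Big(\max_{i\in c}p_i(v)-\min_{i\in c}p_i(v)\Big).$$
Let $K=1+2(1+\ln M)\lceil\log M\rceil$, so that $4\le K=O(\log^2M)$.

> **Algorithm 1.** *Input:* an instance with diversity $\Phi$, and an integer $h\ge1$.
> 1. Solve the linear program
> $$\min_p\ \sum_{i,l}\theta_i(l)p_i(l)+24K^h\sum_cw_c\,\Delta\sum_{t=1}^TR^{-t}D_t(c).$$
> 2. Give every non-root node $q$ an independent exponential random variable $\xi_q$ of mean one.
> 3. Start each variable $i$ at the root. Repeatedly move it to the child $q$ of its current node that minimizes $\xi_q/p_i(q)$. Its label is the leaf that it reaches.

**Multiplicative bound.** The analysis tracks the fractional number of nodes that a clique will need at a later level. One step down multiplies its expectation by at most $K$. Only the $h$ levels after a clique first splits need this estimate, because deeper levels are too cheap to matter.

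**Theorem 1.** *If $R^h\ge m$, Algorithm 1 has multiplicative bound $48K^h$.*

*Proof:* See Appendix A.1.

### 5.2 The Algorithm for Parsimonious Labeling

> **Algorithm 2.** *Input:* an instance with diversity $\delta$, and an integer $h\ge1$.
> 1. Sample an ultrametric $d'\ge d$ by [10]. If $d$ is an ultrametric, take $d'=d$.
> 2. Set $R=\lceil m^{1/h}\rceil$ and $\Delta=R\max d'$. Let $\mathcal P_t$ consist of the classes of the equivalence relation $d'(a,b)\le\Delta R^{-t-1}$, stopping when these are singletons.
> 3. Replace $\delta$ by the resulting $\Phi$ and run Algorithm 1.

**Multiplicative bound.** A larger $h$ makes the hierarchy more accurate and the rounding less accurate. Balancing the two gives the upper bound in (1).

**Theorem 2.** *For every diversity, Algorithm 2 has multiplicative bound*
$$O\big(\rho\cdot\log k\cdot\log M\cdot m^{1/h}K^h\big).$$
*With $h=\lceil\sqrt{\ln m/\ln K}\rceil$, it runs in polynomial time and the bound is at most $\rho\cdot\log k\cdot e^{O(\lambda(M))}$. If $d$ is an ultrametric, the factor $\log k$ can be dropped.*

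*Proof:* See Appendix A.2.

## 6. Lower Bounds

### 6.1 Every Diversity

**Theorem 3.** *Fix any diversity $\delta$, any $M\ge2$ and any $\varepsilon>0$. It is UG-hard to approximate parsimonious labeling with diversity $\delta$ and cliques of size at most $M$ within a factor $\rho-\varepsilon$.*

*Proof:* See Appendix A.3.

### 6.2 The Subpolynomial Factor

**Theorem 4.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $M$, there is a hierarchical label-count model on at most $M$ labels for which parsimonious labeling with cliques of size at most $M$ is UG-hard to approximate within $e^{c_0\lambda(M)}$.*

*Proof:* See Appendix A.5.

These models have $\rho=1$ and induce ultrametrics. Theorems 2 and 4 therefore show that the approximation threshold of the class of hierarchical label-count models is $e^{\Theta(\lambda(M))}$.

In the hard instance, a variable is a sequence of $h$ dyadic intervals, each with one of $J$ lengths. Its label must choose a point in each interval. Large cliques reward using few labels, and on their own they have cheap solutions. Pairwise cliques force the $t$-th point to depend only on the first $t$ intervals. The chosen point then nearly reveals the length of its interval, and the number of labels used grows by a factor $(J/8)^h$.

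### 6.3 Hardness without Unique Games

The same construction applies to NP-hard instances. Here the labels and the diversity are part of the input $I$.

**Theorem 5.**

*(a) There is a constant $c_1>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, hierarchical label-count models have no polynomial-time $e^{c_1\sqrt{\log|I|}}$-approximation. This holds even if all cliques but one are pairs.*

*(b) Consider the label cost energies of [6],*
$$\sum_i\theta_i(x_i)+\sum_{i,j}w_{ij}\,d(x_i,x_j)+w\,|\Gamma(\mathbf x)|,$$
*where all terms are nonnegative and $d$ is an ultrametric. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, they have no polynomial-time $2^{\log^{1-\varepsilon}|I|}$-approximation for any fixed $\varepsilon>0$.*

*Proof:* See Appendix A.6.

Up to an additive constant, the energy in (b) mixes two diversities of packing ratio one. It is therefore essential in Theorem 2 that all cliques share the same diversity.

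## 7. Discussion

The packing ratio determines the approximability of each diversity up to the factors $\log k$ and $e^{O(\lambda(M))}$. Each of these factors is necessary for some diversities. We have not shown that the three factors in (1) must multiply.

Our results are asymptotic, and we make no claim about practical performance. Algorithm 2 solves a linear program, and it would be useful to obtain the same guarantee with graph-cut moves. Also, when the bound is measured in the input size alone, Theorems 2 and 5(a) differ by a factor $\sqrt{\log\log|I|}$ in the exponent.

## Appendix A. Proof of Theorems

### A.1 The Bound for the Hierarchical Label-Count Model: Proof of Theorem 1

**Notation.** Fix a clique $c$. Let $A_u$ be the set of variables of $c$ that pass through node $u$, and let $N_t$ be the number of level-$t$ nodes with $A_u\ne\emptyset$. Write $D_t=D_t(c)$.

For a variable $i$ at $u$ and a child $q$ of $u$, put $a_i(q)=p_i(q)/p_i(u)$. We use a standard property of exponential variables: $i$ moves to $q$ with probability $a_i(q)$, and the winning value $\min_{q'}\xi_{q'}/a_i(q')$ is exponential of mean one and independent of the winner. In particular, $i$ reaches each node $v$ with probability $p_i(v)$.

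Fix a target level $t$. Sums over $v$ below range over level-$t$ nodes. For a node $u$ of level at most $t$ and a set $A\subseteq c$ of variables with $p_i(u)>0$, define
$$F(A,u)=\sum_{v\subseteq u}\max_{i\in A}\frac{p_i(v)}{p_i(u)},\qquad F(\emptyset,u)=0 .$$
This function is subadditive in $A$, and it equals one on singletons. If $u$ has level $t$, it equals one on all nonempty sets.

In the next two lemmas, $u$ has level less than $t$. We condition on all moves down to the level of $u$, so that $A_u=A$ is a fixed nonempty set. For a child $q$ of $u$, let
$$Z_q=\sum_{v\subseteq q}\max_{i\in A}\frac{p_i(v)}{p_i(u)} .$$
Then $\sum_qZ_q=F(A,u)$ and $a_i(q)\le Z_q$ for all $i\in A$. For every nonempty $A'\subseteq A_q$ we also have
$$F(A',q)\le Z_q\big/\min_{i\in A'}a_i(q). \tag{3}$$

**Lemma 1.** *For every child $q$, we have $\mathbb E\,F(A_q,q)\le KZ_q$.*

*Proof.* Assume $Z_q>0$. For $1\le j\le\lceil\log M\rceil$, let
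$$B_j=\{i\in A:\ 2^{-j}Z_q<a_i(q)\le2^{1-j}Z_q\}.$$
Each remaining variable has $a_i(q)\le Z_q/M$. The expected number of these that move to $q$ is at most $Z_q$, and each contributes at most one to $F(A_q,q)$.

Fix $j$ and put $b=2^{1-j}Z_q$. Suppose that some $i\in B_j$ moves to $q$. If its winning value is at most $\ln M$, then $\xi_q\le b\ln M$, an event of probability at most $b\ln M$. For each $i\in B_j$, the probability of moving to $q$ with a larger winning value is $a_i(q)/M\le b/M$. Hence
$$\Pr[A_q\cap B_j\ne\emptyset]\le b(1+\ln M).$$
By (3), $F(A_q\cap B_j,q)\le2^j$. So $B_j$ contributes at most $2Z_q(1+\ln M)$ in expectation. Summing over $j$ proves the lemma. ∎

Lemma 1 is not enough when the clique is unlikely to split, because the relaxation then pays almost nothing. For that case, define
$$G(u)=\sum_{v\subseteq u}\Big(\max_{i\in c}\frac{p_i(v)}{p_i(u)}-\min_{i\in c}\frac{p_i(v)}{p_i(u)}\Big).$$

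**Lemma 2.** *Suppose that $A=c$, and let $S$ be the event that the variables of $c$ do not all move to the same child of $u$. Then*
$$\mathbb E\Big[\mathbf 1_S\sum_qF(A_q,q)\Big]\le4K\,G(u).$$

*Proof.* Write $G=G(u)$ and $y_q=\min_{i\in c}a_i(q)$. Since $y_q\ge\sum_{v\subseteq q}\min_ip_i(v)/p_i(u)$, we have
$$\sum_q(Z_q-y_q)\le G,\qquad\sum_qy_q\le1\le\sum_qZ_q .$$
If $G\ge1/2$, Lemma 1 bounds the expectation by $K(1+G)\le3KG$.

Now let $G<1/2$, so that $Y=\sum_qy_q>1/2$. Let $n$ be the number of children that receive a variable. If $q$ receives one, then $\xi_q/Z_q\le\xi_{q'}/y_{q'}$ for all $q'\ne q$. This has probability
$$\frac{Z_q}{Z_q+\sum_{q'\ne q}y_{q'}}\le\frac{Z_q}{Y}.$$
Therefore $\mathbb E[n-1]\le G/Y\le2G$.

A child with $Z_q\le2y_q$ has $F(A_q,q)\le2$ by (3). On $S$, such children contribute at most $2n\le4(n-1)$, which is at most $8G$ in expectation. A child with $Z_q>2y_q$ has $\mathbb E\,F(A_q,q)\le KZ_q\le2K(Z_q-y_q)$ by Lemma 1. Such children contribute at most $2KG$. Finally, $8+2K\le4K$. ∎

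**Proof of Theorem 1.** Let $\overline p(v)$ and $\underline p(v)$ be the maximum and minimum of $p_i(v)$ over $i\in c$. We have $\Pr[A_u=c]\le\underline p(u)$. When $\underline p(u)>0$,
$$
\begin{aligned}
\underline p(u)\,G(u)&\le\sum_{v\subseteq u}\Big(\overline p(v)-\underline p(v)\frac{\underline p(u)}{\overline p(u)}\Big)\\
&\le\sum_{v\subseteq u}\big(\overline p(v)-\underline p(v)\big)+\overline p(u)-\underline p(u)
\ \le\ 2\sum_{v\subseteq u}\big(\overline p(v)-\underline p(v)\big).
\end{aligned} \tag{4}
$$
The second inequality uses $\sum_{v\subseteq u}\underline p(v)\le\overline p(u)$.

Let $S_s$ be the event that the clique first splits at level $s$, that is, $N_{s-1}=1<N_s$. For $r\le t$, put $X_r=\sum_{u\in\mathcal P_r}F(A_u,u)$, so that $X_t=N_t$.

Lemma 2 and (4), summed over the nodes of level $s-1$, give $\mathbb E[\mathbf 1_{S_s}X_s]\le8KD_t$ for $s\le t$. By Lemma 1, the expectation of $X_{r+1}$ given the first $r$ levels is at most $KX_r$. Hence
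$$\mathbb E[\mathbf 1_{S_s}N_t]\le8K^{t-s+1}D_t\qquad(s\le t). \tag{5}$$
Taking $t=s$ in (5) gives $\Pr[S_s]\le4KD_s$. Since $N_t\le m$, we also have
$$\mathbb E[\mathbf 1_{S_s}N_t]\le4KmD_s . \tag{6}$$

Now $N_t-1\le\sum_{s\le t}\mathbf 1_{S_s}N_t$. Apply (5) when $t-s<h$ and (6) otherwise. Using $R\ge2$ and $R^h\ge m$, we obtain
$$
\begin{aligned}
\sum_tR^{-t}\,\mathbb E[N_t-1]&\le16K^h\sum_tR^{-t}D_t+4Km\sum_s2R^{-s-h}D_s\\
&\le24K^h\sum_tR^{-t}D_t .
\end{aligned}
$$

The rounding preserves the unary terms in expectation. So the expected energy is at most the optimal value of the linear program. Any labeling $\mathbf x^*$ is a feasible point of that program, with $D_t(c)\le2\big(N_t(\Gamma(\mathbf x_c^*))-1\big)$. This gives the bound $48K^h$. ∎

### A.2 The Bound for Parsimonious Labeling: Proof of Proposition 1 and Theorem 2

**Proof of Proposition 1.** The triangle inequality gives $\delta(A\cup B)\le\delta(A)+\delta(B)$ whenever $A$ and $B$ intersect. Adding the edges of a spanning tree one at a time gives $\delta(\Gamma)\le\operatorname{mst}(\Gamma)$.

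For the other inequality we use a harmonic sum, as in the analysis of greedy Steiner trees [13]. Order $\Gamma$ as $l_1,l_2,\dots$, where each $l_j$ is a point farthest from its predecessors. Let $r_j$ be its distance to the nearest of them. The $r_j$ are nonincreasing, so $\operatorname{sep}(\{l_1,\dots,l_j\})\ge r_j$. By Definition 1 and monotonicity, $(j-1)r_j\le\rho\,\delta(\Gamma)$. Thus
$$\operatorname{mst}(\Gamma)\le\sum_{j\ge2}r_j\le(1+\ln M)\,\rho\,\delta(\Gamma).\qquad∎$$

**Proof of Theorem 2.** If $a$ and $b$ are first separated at level $s$, then $\Delta R^{-s-1}<d'(a,b)\le\Delta R^{-s}$. Hence
$$d(a,b)\le d'(a,b)\le\Phi(\{a,b\})\le2R\,d'(a,b).$$
By (2) and Proposition 1, every hierarchy satisfies $\delta(\Gamma)\le\operatorname{mst}(\Gamma)\le\Phi(\Gamma)$. Evaluating (2) on a minimum spanning tree for $d$ gives, for $1\le|\Gamma|\le M$,
$$\mathbb E\,\Phi(\Gamma)\le O(R\log k)\operatorname{mst}(\Gamma)\le O(R\log k\log M)\,\rho\,\delta(\Gamma).$$
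The factor $\log k$ is absent if $d'=d$.

Fix $\mathbf x^*$. Bound the energy of the output by its energy under $\Phi$, apply Theorem 1, and average over the hierarchy. Since $2\le R\le2m^{1/h}$, this proves the first bound.

For the stated $h$, we have $m^{1/h}K^h\le K\exp(2\sqrt{\ln m\ln K})$. Together with $\ln K=O(\log\log4M)$, this proves the second bound. The depth $T$ is polynomial in the input length, so the linear program has polynomial size. ∎

### A.3 From Integrality Gaps to Hardness: Proof of Theorem 3

A *list instance* has no unary potentials. Instead, it restricts each variable $i$ to a list $\mathcal L_i\subseteq\mathcal L$. Let $\mathrm{OPT}$ be its minimum energy.

A *fractional solution* consists of distributions $p_i$ on $\mathcal L_i$ and, for each clique $c$, a distribution $\mu_c$ on labelings of $c$ with marginals $p_i$. Its value is $\sum_cw_c\,\mathbb E_{\mu_c}\delta(\Gamma(\mathbf x_c))$. All data are rational.

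**Lemma 3.** *Fix a list instance with cliques of size at most $M$, a fractional solution of value $\mathrm{LP}$, and $\varepsilon>0$. For the same $\delta$ and $M$, and with nonnegative unary potentials, it is UG-hard to distinguish minimum energy at most $\mathrm{LP}+\varepsilon$ from minimum energy at least $\mathrm{OPT}-\varepsilon$.*

*Proof.* We use the Majority Is Stablest theorem [22, Theorem 4.4] in the following form. Fix a finite probability space $\Omega$ and $\sigma,\zeta\in(0,1)$. There are $\tau>0$ and $r$ such that every $g:\Omega^n\to[0,1]$ with mean $\mu$ and all degree-$r$ influences at most $\tau$ satisfies
$$\mathbb E[g(z)g(z')]\le\Pr[Z\le a,\ Z'\le a]+\zeta .$$
Here $z'$ is obtained from $z$ by resampling each coordinate with probability $\sigma$. The variables $Z,Z'$ are standard Gaussians with correlation $1-\sigma$, and $\Pr[Z\le a]=\mu$.

For $\mu\in[\beta,1-\beta]$, we have $\Pr[Z\le a<Z']\ge2c_\beta\sqrt\sigma$ for some $c_\beta>0$ depending only on $\beta$. Taking $\zeta=c_\beta\sqrt\sigma$, every such $g$ with mean in this range satisfies
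$$\mu-\mathbb E[g(z)g(z')]\ge c_\beta\sqrt\sigma. \tag{7}$$

We may shrink each list to the support of $p_i$, since this does not decrease $\mathrm{OPT}$. We choose small constants in the order $\beta\le1/k$, then $\sigma$, then $\eta$. The constants $\tau$ and $r$ are chosen after $\sigma$, to work for all the spaces $(\mathcal L_i,p_i)$.

*The reduction.* Given a unique game, create a variable $(w,i,z)$ for each $w\in W$, $i\in\mathcal V$ and $z\in\mathcal L_i^n$. Its unary potential is zero on $\mathcal L_i$ and $\mathrm{OPT}$ elsewhere. Write $(z\circ\pi)_j=z_{\pi(j)}$. There are two kinds of cliques, each weighted in proportion to its probability.

* For each $c\in\mathcal C$, with total weight $w_c$: choose a uniform $u\in U$ and independent uniform neighbors $w_i$ for $i\in c$. Choose strings $(z^i)_{i\in c}$ whose $n$ columns are independent samples from $\mu_c$. Form the clique $\{(w_i,i,z^i\circ\pi_{uw_i}):i\in c\}$.
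* For each $i\in\mathcal V$, with total weight $\sigma^{-3/4}$: choose $u$, independent neighbors $w,w'$, a string $z\sim p_i^n$, and its resampled copy $z'$. Form the pair $\{(w,i,z\circ\pi_{uw}),(w',i,z'\circ\pi_{uw'})\}$.

*Completeness.* If $\kappa$ satisfies a $1-\eta$ fraction of the edges, give $(w,i,z)$ the label $z_{\kappa(w)}$. The energy is at most
$$\mathrm{LP}+\delta(\mathcal L)\Big(M\eta\sum_cw_c+|\mathcal V|\,\sigma^{-3/4}(\sigma+2\eta)\Big)\le\mathrm{LP}+\varepsilon .$$

*Soundness.* Suppose that no assignment satisfies more than an $\eta$ fraction of the edges. Take a labeling $f$ of energy less than $\mathrm{OPT}$; if there is none, we are done. It respects the lists. Define
$$g_{u,i,l}(z)=\Pr_{w}\big[f(w,i,z\circ\pi_{uw})=l\big],$$
where $w$ is a uniform neighbor of $u$.

Call $u$ *influential* if some $g_{u,i,l}$ has a coordinate $j$ with degree-$r$ influence above $\tau$. Influence is convex. So for at least a $\tau/2$ fraction of the neighbors $w$, the coordinate $\pi_{uw}^{-1}(j)$ has degree-$r$ influence at least $\tau/2$ on the indicator of $f(w,i,\cdot)=l$. Each $w$ has at most $2rk|\mathcal V|/\tau$ such coordinates over all $i$ and $l$.

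Assign $j$ to $u$, and assign to each $w$ one of its coordinates of this kind at random. In expectation, this satisfies at least a $\tau^2/(4rk|\mathcal V|)$ fraction of the edges at influential vertices. For small $\eta$, at most a $\beta$ fraction of $U$ is therefore influential.

Given $u$ and $i$, the pair clique receives two different labels with probability
$$\sum_l\big(\mathbb E\,g_{u,i,l}-\mathbb E[g_{u,i,l}(z)g_{u,i,l}(z')]\big),$$
and every term is nonnegative. Suppose that $u$ is not influential and that, for some $i$, all the means $\mathbb E\,g_{u,i,l}$ are below $1-\beta$. The largest of them is at least $1/k\ge\beta$. By (7), the probability above is at least $c_\beta\sqrt\sigma$.

Since the energy is less than $\mathrm{OPT}$, the fraction of such $u$ is at most $\mathrm{OPT}\,\sigma^{1/4}/(c_\beta\operatorname{sep}(\mathcal L))$. This is at most $\beta$ for small $\sigma$.

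For each remaining $u$ and each $i$, some label $l_{u,i}\in\mathcal L_i$ has mean at least $1-\beta$. Given $u$, the clique generated from $c$ receives the labels $(l_{u,i})_{i\in c}$ with probability at least $1-M\beta$. These labels form a feasible labeling of the list instance. So the energy of $f$ is at least $(1-2\beta)(1-M\beta)\mathrm{OPT}\ge\mathrm{OPT}-\varepsilon$. ∎

**Proof of Theorem 3.** Let $\Gamma$ attain the packing ratio, let $j=|\Gamma|\le M$, and let $Q$ be a large integer. The variables are the vectors $a\in\mathbb Z_{\ge0}^\Gamma$ with sum $Q$, and the list of $a$ is its support. For each $b\in\mathbb Z^\Gamma_{\ge0}$ with sum $Q-1$, there is a unit-weight clique $\{b+e_l:l\in\Gamma\}$.

By [21, Proposition 1], every feasible labeling leaves at least $\binom{Q+j-3}{j-2}$ of these $\binom{Q+j-2}{j-1}$ cliques non-monochromatic. That is a fraction $(j-1)/(Q+j-2)$, and each of them costs at least $\operatorname{sep}(\Gamma)$.

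For the fractional solution, take $p_a=a/Q$. On the clique of $b$, give all variables the label $l$ with probability $b_l/Q$. With the remaining probability $1/Q$, give each variable $b+e_l$ the label $l$. This has the right marginals and costs $\delta(\Gamma)/Q$ per clique.

The ratio of the two values is at least $\rho\,Q/(Q+j-2)$, which tends to $\rho$. Lemma 3 completes the proof. ∎

### A.4 The Product Construction

A *gadget* consists of finite sets $\mathcal X$ and $\mathcal Y$, a nonempty list $\Lambda(x)\subseteq\mathcal Y$ for each $x\in\mathcal X$, and a distribution $\nu$ on $\mathcal X$ with full support. Fix integers $h\ge1$ and $R\ge2$. The product instance is defined as follows.

* The labels are $\mathcal Y^h$. The level-$t$ nodes are the prefixes of length $t$, and the diversity is $\Phi$ with ratio $R$ and scale $\Delta=1$.
* The variables are $\mathcal X^h$. The list of $X=(X_1,\dots,X_h)$ is $\prod_t\Lambda(X_t)$.
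* For each $1\le t<h$, the *stage-$t$ pairs* have total weight $R^{t+1}$, distributed as follows. Draw $X\sim\nu^h$, and obtain $X'$ by resampling all coordinates after the $t$-th.

Probabilities over $X$ refer to $\nu^h$. A labeling $g=(g_1,\dots,g_h)$ is *causal* if each $g_t(X)$ depends only on $X_{\le t}=(X_1,\dots,X_t)$.

**Lemma 4.**

*(a) If the two labels of every stage-$t$ pair agree in their first $t$ coordinates, for all $t$, then the pairs cost at most $2h$ in total.*

*(b) If a feasible labeling $f$ pays $P$ on the pairs, there is a feasible causal labeling $g$ with $\Pr[f(X)\ne g(X)]\le P/R$.*

*Proof.* (a) Labels that agree in their first $t$ coordinates have distance at most $2R^{-t-1}$. So each stage costs at most two.

(b) Let $g_t(X_{\le t})$ be a most likely value of $f_t(X)$ given $X_{\le t}$. It lies in $\Lambda(X_t)$, and $g_h=f_h$. Every probability vector $\alpha$ satisfies $1-\max_y\alpha_y\le1-\sum_y\alpha_y^2$. So for a stage-$t$ pair $(X,X')$,
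$$\Pr[f_t(X)\ne g_t(X)]\le\Pr[f_t(X)\ne f_t(X')].$$
Labels that differ in coordinate $t$ have distance at least $R^{-t}$. Stage $t$ therefore costs at least $R$ times the right-hand side. Sum over $t$. ∎

### A.5 The Subpolynomial Lower Bound: Proof of Theorem 4

Let $J\ge16$ be an integer, and set
$$R=2^J,\qquad h=\Big\lceil\frac{J}{\log(J/8)}\Big\rceil\le J,\qquad M_J=2^{(2J+1)h}.$$
Note that $(J/8)^h\ge R$.

**The instance.** Let $\mathcal Y=\{0,1\}^{2J}$, and let $\mathcal X$ be the set of binary strings of lengths $J+1,\dots,2J$. The list $\Lambda(x)$ consists of the strings that have $x$ as a prefix. The distribution $\nu$ picks a uniform length and then a uniform string of that length. The product instance has at most $M_J$ variables and at most $M_J$ labels.

For each integer $s$ with $h\le s\le hJ$, add the clique
$$c_s=\Big\{X:\ \sum_t(|X_t|-J)=s\Big\}$$
with weight $2^{-s}$. Every $X\in c_s$ has probability
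$$\nu^h(X)=J^{-h}R^{-h}2^{-s}. \tag{8}$$

**A fractional solution of value $O(J^5)$.** Let $p_X$ be uniform on the list of $X$. For a stage-$t$ pair, use the same first $t$ label coordinates for both variables and draw the others independently. By Lemma 4(a), the pairs cost at most $2h$.

For the clique $c_s$, split each label coordinate into a *head* and a *tail* of $J$ bits each. The heads of a feasible label are determined by the variable. For $X\in c_s$, exactly a $2^{-s}$ fraction of all $h$-tuples of tails complete these heads to a feasible label.

Draw an infinite sequence of independent uniform tuples of tails, and let each $X\in c_s$ use the first one that is feasible for it. The label of $X$ is then uniform on its list. If $n$ is the largest index used, then
$$\mathbb E\,n\le\sum_{j\ge0}\min\big(1,M_Je^{-j2^{-s}}\big)\le2^s(2+\ln M_J).$$

There are $R^t$ choices for the first $t$ heads. So the labels used have at most $R^tn$ prefixes of length $t$, and their diversity is at most $hn$. After weighting, $c_s$ costs at most $h(2+\ln M_J)$ in expectation. The total value is at most
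$$2h+h^2J(2+\ln M_J)=O(J^5).$$

**Every feasible labeling has energy at least $R/4-1$.** Suppose that $f$ has energy at most $R/4$. By Lemma 4(b), it agrees with a feasible causal labeling $g$ with probability at least $3/4$.

Define the *rank* $r_t(X)$ as the number of proper prefixes $x\in\mathcal X$ of $X_t$ such that
$$g_t(X_{<t},x)=g_t(X_{<t},X_t).$$

We claim that $\mathbb E\,r_t\le1$. Condition on $X_{<t}$, on the length $\ell$ of $X_t$, and on its prefix $x$ of some length $\ell'$ with $J<\ell'<\ell$. The displayed equality forces $X_t$ to be a prefix of the fixed string $g_t(X_{<t},x)$. This has probability $2^{\ell'-\ell}$. Summing over $\ell'<\ell$ proves the claim.

Call $X$ *good* if $f(X)=g(X)$ and $\sum_tr_t(X)\le2h$. By Markov's inequality, $X$ is good with probability at least $1/4$.

The label $y=g(X)$ and the ranks together determine $X$. Indeed, once $X_{<t}$ is known, list by increasing length the prefixes $x\in\mathcal X$ of $y_t$ with $g_t(X_{<t},x)=y_t$. Then $X_t$ is entry number $r_t+1$ of this list.

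There are $\binom{3h}{h}\le8^h$ rank vectors with sum at most $2h$. So $f$ gives any one label to at most $8^h$ good variables.

Let $\gamma_s$ be the probability that $X$ is good and lies in $c_s$. By (8), the labeling $f$ uses at least $\gamma_s(J/8)^hR^h2^s$ labels on $c_s$. Keeping only the last level of $\Phi$, its energy is at least
$$\sum_s2^{-s}R^{-h}\Big(\gamma_s(J/8)^hR^h2^s-1\Big)\ge\tfrac14(J/8)^h-1\ge\tfrac R4-1 .$$

**Conclusion.** The gap is $\Omega(2^J/J^5)$, and $\log M_J=O(J^2/\log J)$. Given a large $M$, take $J=\lfloor c\,\lambda(M)\rfloor$ for a sufficiently small absolute constant $c$. Then $M_J\le M$, and the gap is $e^{\Omega(\lambda(M))}$. Lemma 3 completes the proof. ∎

### A.6 Hardness without Unique Games: Proof of Theorem 5

We use Petrank's theorem on 3-dimensional matching [24]. There is a constant $\eta>0$ for which the following problem is NP-hard. Given a set $\mathcal X$ of $3n$ elements and a family $\mathcal Y$ of triples, distinguish between two cases:

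* **Yes:** some $n$ triples partition $\mathcal X$.
* **No:** every family of disjoint triples has at most $(1-\eta)n$ members.

We may assume that every element lies in a triple. Let $\Lambda(x)$ be the set of triples containing $x$, and let $\nu$ be uniform. Form the product instance, with unary cost $R$ for leaving a list and zero otherwise. For both choices of $R$ below, its size is $n^{O(h)}$.

**Yes case.** Apply the partition in each coordinate. By Lemma 4(a), the pairs cost at most $2h$. The labels used have $n^t$ prefixes of length $t$.

**No case.** We show that every labeling $f$ of energy at most $\eta R/4$ uses at least
$$\tfrac\eta4\,(3/2)^{\eta h/2}\,n^h \tag{9}$$
labels. Such an $f$ is feasible. By Lemma 4(b), it agrees with a feasible causal $g$ with probability at least $1-\eta/4$.

Let $b_t(X)\in\{1,2,3\}$ be the number of $x\in\mathcal X$ with $g_t(X_{<t},x)=g_t(X_{<t},X_t)$. For fixed $X_{<t}$, the triples chosen by all three of their elements are disjoint. Hence $\Pr[b_t\le2]\ge\eta$.

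The number of indices $t$ with $b_t\le2$ is at most $h$ and has mean at least $\eta h$. So it is at least $\eta h/2$ with probability at least $\eta/2$. It follows that, for at least an $\eta/4$ fraction of the $(3n)^h$ variables, we have both $f(X)=g(X)$ and
$$\omega(X):=\prod_t\frac1{b_t(X)}\ge3^{-h}(3/2)^{\eta h/2}.$$

For every label $y$, we have $\sum_{X:g(X)=y}\omega(X)\le1$. To see this, sum over $X_h$, then over $X_{h-1}$, and so on. The number of labels used by $f$ is therefore at least the sum of $\omega(X)$ over the variables with $f(X)=g(X)$. This proves (9).

**Proof of (a).** Take $R=n$ and $h=\lceil\log n\rceil$, and add one unit-weight clique containing all variables. In the Yes case, the minimum energy is at most $3h$. In the No case, (9) shows that it is at least
$$\min\Big(\tfrac{\eta n}4,\ \tfrac\eta4(3/2)^{\eta h/2}-1\Big)=n^{\Omega(1)}.$$
Since $\log|I|=O(\log^2n)$, the gap is $e^{\Omega(\sqrt{\log|I|})}$. The reduction takes time $n^{O(\log n)}$.

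**Proof of (b).** Take $h=\lceil\log^an\rceil$ for a constant $a$, and $R=2^h$. Instead of the global clique, charge $n^{-h}$ for each label used. In the Yes case, the minimum energy is at most $2h+1$. In the No case, it is $2^{\Omega(h)}$ by (9).

Since $\log|I|=O(h^{1+1/a})$, the gap exceeds $2^{\log^{1-\varepsilon}|I|}$ when $a>1/\varepsilon$ and $n$ is large. The reduction takes quasi-polynomial time. ∎
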